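# Rounds and Provers in PAC Verification: A Hierarchy under Rudich's Conjecture and a Two-Prover Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

In PAC verification, a verifier who holds only random examples uses an untrusted prover to obtain a near-optimal hypothesis. We ask how much interaction this takes. Throughout, inputs are uniform, labels come from an arbitrary boolean function, and honest provers have membership queries.

With one prover, every additional round adds power, assuming Rudich's conjecture that there are no NP/poly-natural proofs. For each constant $r$ we construct a class of $\mathrm{poly}(n)$-size circuits that has a doubly-efficient protocol with $2r$ messages, for every accuracy $\varepsilon\ge 2/n$. Under the conjecture, it has no protocol with $2r-1$ messages and a polynomial-time verifier. This holds even for constant accuracy, improper outputs and an unbounded honest prover. Ordinary interactive proofs behave differently: there, any constant number of messages can be reduced to two.

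With two non-communicating provers, one exchange with each suffices, unconditionally. Every class that is efficiently agnostically learnable with membership queries has such a doubly-efficient protocol. At constant confidence, its verifier uses $O(1/\varepsilon)$ random examples in expectation. Doubly-efficient two-prover verification from random examples is therefore exactly as powerful as efficient learning with membership queries.

## 1 Introduction

Can a party who only observes data check the work of a party who can run experiments? Goldwasser, Rothblum, Shafer, and Yehudayoff (2020), henceforth GRSY, showed that it sometimes can. In their interactive Goldreich–Levin protocol, a verifier with random examples learns a Fourier-sparse approximation to an unknown function from an untrusted prover with membership queries. Without the prover, this task is believed to be intractable.

That protocol can be run in two messages, and it relies on the query pattern of one particular algorithm. GRSY proposed studying how interaction trades off against other resources. We consider two basic forms of this problem.

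**Question 1 (Rounds).** *Are there learning problems that can be verified efficiently with a few more messages, but not with two? Does each additional round help?*

There are reasons to expect a negative answer. For ordinary interactive proofs, any constant number of messages reduces to two (Goldwasser & Sipser, 1986; Babai & Moran, 1988). If only examples are counted, even one message suffices: the prover sends the whole target function, and the verifier simulates the interaction.

**Question 2 (A general method).** *Is there a form of interaction that lets a verifier with random examples check every efficient learner that uses membership queries?*

We answer both questions affirmatively, the first under a complexity assumption and the second with two provers.

### 1.1 Our Setting

We use the setting of GRSY's Section 2. The target $f:\{0,1\}^N\to\{0,1\}$ is arbitrary. The loss of $g$ is $L_f(g)=\mathbb P_x[g(x)\ne f(x)]$ for uniform $x$. Given a class $\mathcal H$, we call $g$ *$\varepsilon$-good* if
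$$L_f(g)\le L_f(\mathcal H)+\varepsilon,\qquad\text{where } L_f(\mathcal H)=\min_{h\in\mathcal H}L_f(h).$$
The verifier receives private random examples $(x,f(x))$. An honest prover may query $f$ anywhere. Formal definitions appear in Section 1.5.

### 1.2 Overview of Results

**Theorem (Informal version of Theorems 2.5 and 3.1).** *For every constant $r\ge1$ there is a class $\mathcal H_r$ of $\mathrm{poly}(n)$-size circuits such that:*

*(i) For every $\varepsilon\ge2/n$, $\mathcal H_r$ has an improper doubly-efficient protocol with $2r$ messages.*

*(ii) Assuming Rudich's conjecture, $\mathcal H_r$ has no protocol with $2r-1$ messages and a polynomial-size verifier. This holds for $\varepsilon=\delta=1/6$, improper outputs and an unbounded honest prover.*

The classes are built for this purpose. Some assumption is unavoidable, because (ii) for $r\ge2$ implies $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ (Remark 3.9). The need for many rounds does not come from the adaptivity of learning, since each $\mathcal H_r$ can be learned with two batches of queries (Remark 2.8).

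**Proof idea.** Each input contains a vector, its *core*, which determines a path in a tree of depth $r$. Each step of the path depends on a key stored at the current node. Querying $f$ at a core reveals the keys on its path and one share of a secret that describes the hypothesis. Two cores in the same leaf reveal the secret.

To check the prover, the verifier must hide its example among other cores of the same leaf. It can find them in $r$ rounds, by naming one node per round and asking for its key. If it names the core outright, it learns the whole path at once, but the prover then knows which core to answer truthfully.

The lower bound shows that no other use of the messages is faster. Draw two cores independently from the prover's posterior on the example. After $i$ verifier messages, they are unlikely to be distinct and yet lie in the same node of depth $i+1$. Hence, with $r-1$ verifier messages, the prover must be truthful on at most one core per leaf, and it can pretend that there is no secret. This argument is unconditional. The conjecture is used only to replace random tables of keys by small circuits. ■

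**Theorem (Informal version of Theorem 4.1).** *A class is efficiently agnostically learnable with membership queries if and only if it has a doubly-efficient two-prover protocol. At constant confidence, one exchange with each prover and an expected $O(1/\varepsilon)$ random examples suffice.*

**Proof idea.** The first prover supplies many runs of the learner. The second must label a small random selection of their queries, mixed with genuine examples. If it often succeeds, a direct product argument yields a single function $g$ that is close to $f$ and explains most of the runs. The description of $g$ is much shorter than the number of runs, so $g$ cannot be tailored to the learner's coins. Most runs are therefore successful executions on $g$, and agnostic learning tolerates the difference between $g$ and $f$. ■

### 1.3 Related Works

**PAC verification.** Hiding examples among queries is the method of GRSY. It was developed further by Canetti and Karchmer (2021) and Gur et al. (2024). The latter give a reduction from queries to examples for non-adaptive queries into which an example can be efficiently embedded. Theorem 4.1 removes both restrictions at the price of a second prover. Gur et al. also verify general circuits using an unbounded prover and polynomially many rounds. Under Rudich's conjecture, constantly many rounds cannot achieve this (Remark 3.8).

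Mutreja and Shafer (2023) and Bun, Desai, and Ferreira Pinto (2026) prove sample lower bounds that do not depend on the number of rounds. Chen, Kalai, and Xi (2026) verify robust oracle computations with one prover, but their verifier queries the oracle.

**Interaction in other models.** Gur and Rothblum (2017) prove a round hierarchy, with polynomial gaps, for proofs of proximity with query access. Chiesa and Gur (2018) separate interactive from non-interactive proofs for distribution properties. Goldberg and Rothblum (2022) study sample-based proofs of proximity. These works concern sublinear verification of a property of a large input. Our verifier may use any polynomial number of examples, far more than it would need to learn if time were free.

**Techniques.** The chain of programs in Definition 2.4 is adapted from Feldman's (2009) separation of queries from examples. The shares are those of Shamir (1979), and the tree is a form of pointer chasing (Nisan & Wigderson, 1993). The lower bound borrows the ideas of reading likely points (Impagliazzo & Rudich, 1989) and of limiting what a short message says about a random table (Unruh, 2007). Section 4 builds on the use of a prover as an oracle (Fortnow, Rompel, & Sipser, 1994), on Feige and Kilian (2000), and on the direct product argument of Goldreich, Nisan, and Wigderson (1995).

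### 1.4 Preliminaries

#### 1.4.1 Information Theory

For a random variable $Y$ on a finite set, $\Delta(Y)$ denotes the relative entropy, in bits, of its law from the uniform law. By the chain rule, conditioning on some entries of a table and discarding others does not increase $\Delta$ in expectation. We use Pinsker's inequality in the form $d_{\mathsf{TV}}\le\sqrt{\mathrm{KL}}$.

**Fact 1.1 (Shearer's inequality).** *Let $Y=(Y_i)$ be a random table. Let $I$ be an independent random set of indices with $\mathbb P[i\in I]\le\eta$ for all $i$. Then $\mathbb E_I\,\Delta(Y_I)\le\eta\,\Delta(Y)$.*

**Proof.** Let $d_i=\mathbb E\,\Delta(Y_i\mid Y_{<i})\ge0$. Then $\Delta(Y)=\sum_i d_i$ and $\Delta(Y_I)\le\sum_{i\in I}d_i$. ■

#### 1.4.2 List Decoding

The *correlation* of two boolean functions $f,g$ on a set is the average of $(-1)^{f+g}$ over that set. Inner products of bit strings are modulo 2.

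**Fact 1.2 (Goldreich & Levin, 1989; see Goldreich, 2001, Section 2.5.2).** *There is an algorithm that runs in time $\mathrm{poly}(b,1/\tau)$, queries $\varphi:\{0,1\}^b\to\{0,1\}$ non-adaptively, and outputs one string. If the correlation of $\varphi$ and $\langle w,\cdot\rangle$ has absolute value at least $\tau$, it outputs $w$ with probability at least $1/\mathrm{poly}(b,1/\tau)$.*

This is the usual list decoder, followed by a random choice from its list.

#### 1.4.3 Nondeterministic Circuits

**Fact 1.3 (Goldwasser & Sipser, 1986; Babai & Moran, 1988).** *Consider a private-coin interactive proof with a constant number of messages and a verifier circuit of size $t$. Let $\Psi(T)$ be its maximal acceptance probability on input $T$. For every $\alpha$ and every $\xi\ge1/t$, some nondeterministic circuit of size $\mathrm{poly}(t)$ accepts all $T$ with $\Psi(T)\ge\alpha$ and rejects all $T$ with $\Psi(T)\le\alpha-\xi$.*

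This standard form follows by parallel repetition, conversion to an Arthur–Merlin protocol, and fixing Arthur's coins.

We use the conjecture that there are no NP/poly-natural proofs in its almost-everywhere form.

**Conjecture 1.4 (Rudich, 1997).** *There is a constant $c$ such that the following holds for every constant $B$ and all large $d$. If a nondeterministic circuit of size $2^{Bd}$ accepts at least a $2^{-Bd}$ fraction of the strings of length $2^d$, then it accepts the truth table of some circuit with $d$ inputs and size at most $d^c$.*

### 1.5 Definition of PAC Verification

**Definition 1.5 (after GRSY).** *In an $(\varepsilon,\delta)$-protocol for $\mathcal H$, the verifier has private coins and private independent examples $(x,f(x))$ with $x$ uniform. It outputs a boolean circuit or rejects. For every $f$:*

- ***Completeness.*** *With the honest prover, it outputs an $\varepsilon$-good circuit with probability at least $1-\delta$.*
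- ***Soundness.*** *With any prover, even an unbounded one that knows $f$, it outputs a circuit that is not $\varepsilon$-good with probability at most $\delta$.*

*The protocol is doubly efficient if the verifier and the honest prover, who has query access to $f$, run in polynomial time.*

Messages alternate, and the prover sends the last one. Thus $2r$ messages form $r$ rounds, while $2r-1$ messages form an opening message from the prover followed by $r-1$ rounds. In a *two-prover* protocol, the provers may agree on a strategy in advance, but each sees only the messages addressed to it.

### 1.6 Organization of this Paper

Section 2 defines $\mathcal H_r$ and gives its protocol. Section 3 proves the lower bound. Section 4, which can be read independently, treats two provers.

## 2 Verification in $r$ Rounds

### 2.1 The Class $\mathcal H_r$

Fix constants $r,c\ge1$, and let $n$ be a large power of two. Let $\mathbb F$ be the field with $2^n$ elements, identified with $\{0,1\}^n$. Put $d=(r+1)n$.

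A *program* is a string in $\mathbb F^{\ell_0}$ describing a circuit with $d$ inputs and size at most $d^c$. Here $\ell_0=\mathrm{poly}(n)$ is large enough to describe every such circuit, and invalid strings describe the zero circuit. Put $\ell=n\ell_0$.

**Definition 2.1.** *A core is a vector $p\in\mathbb F^{r+1}$. A node of depth $j\in[r]$ is a tuple $(u_1,\dots,u_j)\in\mathbb F^j$. Nodes of depth $r$ are leaves, and every other node carries a key in $\mathbb F$. The path of $p$ is given by $u_1=p_1$ and*
$$u_{j+1}=p_{j+1}+p_{j+2}\,a_j+\dots+p_{r+1}\,a_j^{\,r-j}\qquad(1\le j<r),\tag{1}$$
*where $a_j$ is the key of $(u_1,\dots,u_j)$. We say that $p$ lies in each node on its path.*

**Claim 2.2.**

*(i) For fixed $a_1,\dots,a_{j-1}$, the map $p\mapsto(u_1,\dots,u_j,p_{j+1},\dots,p_{r+1})$ is an efficiently invertible bijection. Hence the cores in a node of depth $j$ correspond one-to-one to their tails $(p_{j+1},\dots,p_{r+1})$.*

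*(ii) Two distinct cores in a node of depth $j<r$ lie in the same node of depth $j+1$ for at most $r$ values of its key.*

**Proof.** For (i), solve for $p_j,p_{j-1},\dots,p_1$ in turn. For (ii), the two tails differ by (i). The difference of the two values of $u_{j+1}$ is therefore a nonzero polynomial in $a_j$ of degree at most $r$. ■

**Definition 2.3.** *Suppose that, besides the keys, every core $p$ has a share $\sigma(p)\in\mathbb F^\ell$. The word of $p$ is*
$$W(p)=(a_1,\dots,a_{r-1},\sigma(p))\in\{0,1\}^b,\qquad b=n(r-1+\ell).$$
*The keys and shares define the function $(p,z)\mapsto\langle W(p),z\rangle$. The shares are structured with secret $S\in\mathbb F^\ell$ if each leaf carries a pad in $\mathbb F^\ell$ and*
$$\sigma(p)=\mathrm{pad}(\text{leaf of }p)+p_{r+1}S.\tag{2}$$

By Claim 2.2(i), the shares of two distinct cores in one leaf determine $S$.

A *table* $T:\{0,1\}^d\to\{0,1\}$ stores all keys and pads. Bit $i$ of the key or pad of $(u_1,\dots,u_j)$ is stored at address $(u_1,\dots,u_j,0,\dots,0,j,i)$, where the last $n$ bits encode $j$ and $i$.

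**Definition 2.4.** *The domain is $[n]\times\mathbb F^{r+1}\times\{0,1\}^b$, identified with $\{0,1\}^N$. Its part $k$ consists of the points $(k,p,z)$. For programs $s=(s_1,\dots,s_n)$, let*
$$S_k=(s_1,\dots,s_{k-1},0,\dots,0)\in\mathbb F^\ell .$$
*On part $k$, the hypothesis $h_s$ is the function defined by the table that $s_k$ computes, with shares structured with secret $S_k$. The class $\mathcal H_r$ consists of all $h_s$.*

We have $N=\mathrm{poly}(n)$. Evaluating $h_s$ takes $O(N)$ table lookups of $O(N)$ gates each, plus field arithmetic, so $h_s$ has a circuit of size $O(N^2)$.

**Theorem 2.5.** *For all $\varepsilon\in[2/n,1)$ and $\delta\in(0,1)$, the class $\mathcal H_r$ has an $(\varepsilon,\delta)$-protocol with $2r$ messages. The verifier and the honest prover run in time $\mathrm{poly}(n,\log(1/\delta))$.*

### 2.2 Finding a Secret with Queries

Put $\tau=\varepsilon/2$. To *decode* $(k,p)$, choose a uniform shift $z_0$ and run the algorithm of Fact 1.2, with threshold $\tau/4$, on $z\mapsto f(k,p,z_0\oplus z)$. The shift preserves absolute correlations with linear functions. Let $q$ be the number of queries and $\beta$ the success probability guaranteed by that fact.

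> **Algorithm 1: SEARCH**
>
> 1. Choose $k\in[n]$ and $u_1,\dots,u_r\in\mathbb F$ uniformly.
> 2. In round $j=1,\dots,r-1$: choose a uniform tail $(p_{j+1},\dots,p_{r+1})$. Complete it to a core $p$ by Claim 2.2(i), using $u_1,\dots,u_j$ and the guesses $\hat a_1,\dots,\hat a_{j-1}$. Decode $(k,p)$, and let $\hat a_j$ be the $j$-th key in the result.
> 3. In round $r$: choose $p_{r+1},p'_{r+1}$ independently and uniformly, and complete them to cores $p,p'$ in the same way. Decode both, obtaining shares $\hat\sigma,\hat\sigma'$.
> 4. If $p_{r+1}\ne p'_{r+1}$, output $k$ and $(\hat\sigma-\hat\sigma')/(p_{r+1}-p'_{r+1})$.

**Claim 2.6.** *If $f$ and $h_s$ have correlation at least $\tau$ on part $k^*$, then SEARCH outputs $(k^*,S_{k^*})$ with probability at least*
$$\rho=\frac{\tau}{2n}\left(\frac{\tau\beta}{8}\right)^{r+1}.$$

**Proof.** We have $k=k^*$ with probability $1/n$. Assume this, and use the keys of $h_s$ to define paths. Let $\alpha_j$ be the correlation of $f$ and $h_s$ on the points of this part whose core lies in $(u_1,\dots,u_j)$.

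The children of a node split its cores equally, so $(\alpha_j)$ is a martingale. It is bounded by 1 and has mean at least $\tau$. Stopping it when it first falls below $\tau/2$ shows that, with probability at least $\tau/2$, it never does. Assume this too.

If the earlier guesses are correct, the core chosen in round $j$ is uniform in $(u_1,\dots,u_j)$. With probability at least $\tau/4$, the correlation on that core is at least $\tau/4$. For the last core, we can also require $p'\ne p$ and retain probability $\tau/4-2^{-n}\ge\tau/8$. On such a core, decoding returns the true word with probability at least $\beta$. If all $r+1$ decodings succeed, the output is correct by (2). ■

### 2.3 The Verification Protocol

A run of SEARCH makes $Q=(r+1)q$ queries. Put $M=\lceil 8Q\ln(3/\delta)/\rho\rceil$.

> **Protocol 2: PAC verification of $\mathcal H_r$**
>
> 1. Execute $M$ runs of SEARCH in parallel. In each of the $r$ rounds, ask the prover to answer the queries.
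> 2. For each run, choose in advance a secret position in $[Q]$ uniformly, and draw an example $((k,p,z),y)$. Suppose the position belongs to a decoding in round $j$. *Plant* the example as follows, making all other choices freshly.
>    - Use the example's $k$, and set $u_1=p_1$.
>    - As the guesses become available, compute $u_2,\dots,u_j$ from $p$ by (1), with the guesses as keys.
>    - In that decoding, use the tail of $p$. Choose the shift so that the query at the secret position has last coordinate $z$.
> 3. After round $r$, reject if any planted example received a wrong label.
> 4. Each output $(k,\hat S)$ gives two candidates. On parts below $k$, both follow Definition 2.4 with the programs listed in $\hat S$. On the remaining parts, one is constantly 0 and the other constantly 1. Add the two constant functions as candidates.
> 5. Use fresh examples to estimate the losses of all candidates within $\varepsilon/4$, with failure probability $\delta/3$. Output the best candidate.

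By Claim 2.2(i), the query at the secret position is exactly $(k,p,z)$. The *coins* of a run are the random choices listed in SEARCH, including the shifts and the decoders' coins.

**Claim 2.7.** *For every deterministic prover and every choice of secret positions, the coins of the $M$ runs are independent and uniform.*

**Proof.** Reveal the coins of all runs in the order in which they are used. Consider a run whose example is planted in round $j$. We claim that after round $i<j$, the vector $(p_{i+1},\dots,p_{r+1},z)$ is uniform given everything revealed and the unrevealed data of the other runs.

This holds for $i=1$. The guess $\hat a_i$ is determined by the revealed coins. By (1), the vector $(u_{i+1},p_{i+2},\dots,p_{r+1},z)$ is then a bijective image of a uniform vector. Thus $u_{i+1}$ is uniform, and the claim persists.

In round $j$, the tail is uniform. The shift is $z$ plus an offset determined by the decoder's coins, so it is uniform and independent of them. ■

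**Proof of Theorem 2.5.** The honest prover answers truthfully and is never rejected. Since $\rho\ge1/\mathrm{poly}(n)$, both parties are efficient. For both completeness and soundness, it remains to bound the probability of a bad output against an arbitrary prover, whom we may take to be deterministic.

Let $h_s$ be optimal for $f$. If its correlation with $f$ is below $\tau$ on every part, then a constant function is $\varepsilon/2$-good. Otherwise, let $k^*$ be the last part with correlation at least $\tau$. The two candidates given by $(k^*,S_{k^*})$ agree with $h_s$ below $k^*$, and one of them has nonnegative correlation with $f$ on the rest. Its total correlation is at most $1/n+\tau\le\varepsilon$ below that of $h_s$, so it is $\varepsilon/2$-good.

Call a run *successful* if its coins, with truthful answers, would produce $(k^*,S_{k^*})$. By Claims 2.6 and 2.7 and the Chernoff bound, at least $M\rho/2$ runs are successful, except with probability $\delta/3$.

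If $(k^*,S_{k^*})$ is never output, every successful run received a false answer. The coins determine the transcript and are independent of the secret positions. Given the coins, the prover therefore escapes rejection with probability at most $(1-1/Q)^{M\rho/2}\le\delta/3$.

Finally, if an $\varepsilon/2$-good candidate is present, Step 5 outputs an $\varepsilon$-good one except with probability $\delta/3$. ■

**Remark 2.8.** A learner with trusted queries needs only two batches. Decoding a random core reveals all keys on its path, after which the learner can choose a second core in the same leaf. The calculation in Claim 2.6 again gives inverse-polynomial success probability, which parallel repetition amplifies. The $r$ rounds are needed to plant an example in the second batch.

## 3 Lower Bound for $2r-1$ Messages

**Theorem 3.1.** *Assume Conjecture 1.4, and define $\mathcal H_r$ with its constant $c$. Fix constants $\varepsilon,\delta>0$ with $2\varepsilon+3\delta<1$, and a polynomial $t$. For all large $n$, no class containing $\mathcal H_r$ has an $(\varepsilon,\delta)$-protocol with at most $2r-1$ messages and a verifier of circuit size $t(n)$. The honest prover is unrestricted.*

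### 3.1 Proof Idea

Suppose such a protocol exists, with a verifier that uses $m$ examples. Consider the following game. Run the verifier, and then draw one more example. The prover wins if the verifier output a circuit that mislabels this example. Let $\mathrm{val}(f)$ be the maximal winning probability.

A part is *noise* if its keys and shares are all independent and uniform. It is *randomly structured with secret $S$* if its keys and pads are independent and uniform and its shares obey (2).

**Claim 3.2.** *Every $h_s$ satisfies $\mathrm{val}(h_s)\le\varepsilon+\delta$. If all parts of $f$ are independent noise, then $\mathbb E\,\mathrm{val}(f)\ge(1-\delta)/2-o(1)$.*

**Proof.** The first statement follows from soundness, because the optimal loss is 0.

For the second, fix the keys and a circuit $g$. The loss $L_f(g)$ is an average of at least $2^{2n}$ independent variables in $[0,1]$, one for each pair $(k,p)$. Each has mean at least $1/2-2^{-n\ell}$. Apply Hoeffding's inequality and a union bound over the $2^{\mathrm{poly}(n)}$ possible outputs of the verifier. With probability $1-o(1)$, all of them have loss at least $1/2-o(1)$. By completeness, the honest prover avoids rejection with probability at least $1-\delta$. ■

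We will transform noise into some $h_s$ while barely decreasing the value. Section 3.2 handles a verifier with one example, Section 3.3 extends this to many examples, and Section 3.4 replaces random tables by programs.

### 3.2 A Verifier with One Example

Fix $U\subseteq\mathbb F$ with $|U|\ge2^{n/2}$, and consider only cores with $p_1\in U$. In a *one-example game*, a computationally unbounded verifier receives $(p,z,\langle W(p),z\rangle)$ for uniform $p$ and $z$. The messages are
$$w_0,\ v_1,\ w_1,\ \dots,\ v_{r-1},\ w_{r-1}.$$
The prover's messages $w_i$ have fixed lengths, totalling $C$ bits. The verifier then pays an amount in $[0,1]$ determined by its view. The value is the maximal expected payment to a prover who knows the keys and shares.

**Lemma 3.3.** *Let $C=\mathrm{poly}(n)$. For every one-example game and every secret $S$, the expected value in the randomly structured case is at least the expected value in the noise case minus $2^{-\Omega(n)}$. The bound is uniform over the game, $U$ and $S$.*

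The proof occupies the rest of this subsection.

**Removing the label.** Give the verifier an independent uniform bit $y$ in place of the label, and multiply its payment by $2\cdot\mathbb 1[y=\langle W(p),z\rangle]$. For all keys, shares and provers, the expected payment is unchanged. We work with this modified game.

Let $R$ consist of $p,z,y$ and the verifier's coins. Let $Y=(K,\sigma)$ consist of all keys and shares. Until further notice, $Y$ is noise, and the prover uses an optimal deterministic strategy for each $Y$.

Let $\Pi_i$ be the transcript through $v_i$, with $\Pi_0$ empty, and let $\Pi_i^+=(\Pi_i,w_i)$. We use two properties.

**P1.** *Given any transcript prefix, $R$ and $Y$ are independent. A prover message does not change the conditional law of $R$.* Indeed, $R$ and $Y$ start independent, and each message imposes a condition on only one of them.

**P2.** *Every prefix $\Pi$ satisfies $\mathbb E\,\Delta(Y\mid\Pi)\le C$.* Indeed, this expectation equals $I(Y;\Pi)\le I(Y;\Pi\mid R)\le H(\Pi\mid R)\le C$.

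Let $\pi_i$ be the law of $p$ given $\Pi_i$. By P1, it is also the law of $p$ given $\Pi_i^+$ and $Y$. For $0\le i<r$, draw $\tilde p$ independently from $\pi_i$, and define
$$\kappa_i=\mathbb P\big[\,p\ne\tilde p,\text{ and they lie in the same node of depth }i+1\,\big].$$

**Claim 3.4.** *For large $n$, we have $\kappa_i\le\lambda_i:=2^{-n/(2\cdot4^i)}$.*

**Proof.** Clearly $\kappa_0\le1/|U|\le\lambda_0$. For the induction step, let $i\le r-2$ and draw $p'$ independently from $\pi_{i+1}$.

Condition on $\Pi_i^+$ and on all keys of depth at most $i$. This fixes $\pi_i$ and the partition of cores into nodes of depth $i+1$. Both $p$ and $p'$ have law $\pi_i$. By P1, the pair $(p,p')$ is independent of the keys of depth $i+1$.

For a parameter $\eta>0$, call a node of depth $i+1$ *light* if its $\pi_i$-mass is at most $\eta$, and *heavy* otherwise. The event defining $\kappa_{i+1}$ requires $p\ne p'$ to lie in a common node $\nu$ of depth $i+1$. Consider two cases.

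- **The node $\nu$ is light.** Apply Fact 1.1 to the keys of depth $i+1$. Let the random set consist of the node of $p$ if that node is light, and be empty otherwise. Averaging over the conditioning and using P2, the expected value of $\Delta$ for the selected key is at most $\eta C$. By Pinsker's and Jensen's inequalities, its expected distance from uniform is at most $\sqrt{\eta C}$. By Claim 2.2(ii), this case contributes at most $r2^{-n}+\sqrt{\eta C}$.

- **The node $\nu$ is heavy.** Call a core *minor* if its node is heavy and it carries at most half of that node's mass. Since $p\ne p'$, at least one of them is minor. If $p$ is minor, an independent draw from $\pi_i$ is a different core in the same node with probability at least $\eta/2$. Hence, averaging over the conditioning, $\mathbb P[p\text{ is minor}]\le2\kappa_i/\eta$. The same holds for $p'$, so this case contributes at most $4\kappa_i/\eta$.

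Taking $\eta=\lambda_i^{2/3}$ gives, for large $n$,
$$\kappa_{i+1}\le r2^{-n}+(4+\sqrt C)\,\lambda_i^{1/3}\le\lambda_i^{1/4}=\lambda_{i+1}.\qquad■$$

We now identify the cores on which a cheating prover will be truthful. Put
$$\kappa=2^{-n/4^r},\qquad\theta=\kappa^{1/(2r+1)},\qquad\gamma_i=\theta^{\,r-i}.$$
Then $\kappa_i\le\kappa$ for all $i<r$. For $i<r$, let $Z_i$ be the set of cores with $\pi_i$-mass at least $\gamma_i$. It is determined by $\Pi_i$, and $Z_0=\varnothing$. Let $Z_r=\{p\}$ and $Z=\bigcup_{i\le r}Z_i$. A *clash* occurs if two distinct cores of $Z$ lie in the same leaf.

**Claim 3.5.** *The probability of a clash is at most $r^2\theta$.*

**Proof.** Fix $1\le i\le j\le r$ with $i<r$. After the game, independently draw $\tilde p$ from $\pi_i$ and $p'$ from $\pi_j$. If $j=r$, take $p'=p$ instead.

If $Z_i$ and $Z_j$ contain distinct cores in one leaf, these two cores are drawn with probability at least $\gamma_i\gamma_j\ge\theta^{2r}$. On the other hand, $(Y,\tilde p,p')$ has the same law as $(Y,\tilde p,p)$, by P1. So $\tilde p$ and $p'$ are distinct and share a leaf with probability at most $\kappa_i$.

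This pair $(i,j)$ therefore causes a clash with probability at most $\kappa/\theta^{2r}=\theta$. Sum over the pairs. ■

Define the *local prover* as follows. After $\Pi_i$, it reads the shares on $Z_i$. It then draws $w_i$ from the conditional law of the optimal prover's message, in the noise experiment above, given $\Pi_i$, $K$ and the shares on $Z_{\le i}$. If this conditioning has probability zero, it sends a fixed message.

Let $\mathcal O$ consist of $R$, $K$, the transcript and the shares on $Z$. Both the payment and the occurrence of a clash are determined by $\mathcal O$.

**Claim 3.6.** *In the noise case, the laws of $\mathcal O$ under the optimal and local provers are within total variation distance $\sqrt{r\theta C}$.*

**Proof.** Reveal $\mathcal O$ in the order
$$R,\ K,\ w_0,\ \ v_1,\ \sigma|_{Z_1},\ w_1,\ \ \dots,\ \ v_{r-1},\ \sigma|_{Z_{r-1}},\ w_{r-1},\ \ \sigma|_{Z_r}.$$
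We apply the chain rule to the relative entropy of the optimal experiment from the local one.

The pair $(R,K)$ has the same law in both experiments. Each $v_i$ is the same function of the past. Each $w_i$ has the same conditional law, because by P1 additional conditioning on $R$ does not affect it. Only the shares on the new sets $I_i=Z_i\setminus Z_{<i}$ contribute. In the local experiment these shares have not been read before, so they are uniform.

In the optimal experiment, condition on $\Pi_{i-1}^+$, $K$ and the shares on $Z_{<i}$. The set $I_i$ is now a function of $R$, and $R$ is independent of the remaining shares.

A core outside $Z_{i-1}$ has $\pi_{i-1}$-mass below $\gamma_{i-1}$. For $i<r$, that mass is the conditional expectation of its $\pi_i$-mass. By Markov's inequality, the core enters $Z_i$ with probability at most $\gamma_{i-1}/\gamma_i=\theta$. For $i=r$, it equals $p$ with probability at most $\gamma_{r-1}=\theta$.

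By Fact 1.1 and P2, the shares on $I_i$ contribute at most $\theta C$ in expectation. The total relative entropy is at most $r\theta C$, and Pinsker's inequality completes the proof. ■

**Proof of Lemma 3.3.** Use the local prover in the randomly structured case. That prover and the payment read shares only on $Z$. As long as the cores read lie in distinct leaves, their pads make their shares independent and uniform. We can thus couple the structured and noise experiments so that they agree until a clash occurs.

By Claims 3.5 and 3.6, a clash under the local prover has probability at most $r^2\theta+\sqrt{r\theta C}$. Payments lie in $[0,2]$. Applying Claim 3.6 once more, the local prover's expected payment in the structured case is at least the expected value in the noise case minus
$$2\big(r^2\theta+2\sqrt{r\theta C}\big)=2^{-\Omega(n)}.\qquad■$$

### 3.3 A Verifier with Many Examples

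Removing $m$ labels at once would cost a factor of $2^m$. Instead, we change the target on one small slice at a time.

**Lemma 3.7.** *Let $\xi\ge1/\mathrm{poly}(n)$, and let $n$ be large. Fix a part $k$, a secret $S$, and the values of $f$ outside part $k$. Changing part $k$ from noise to randomly structured with secret $S$ decreases $\mathbb E\,\mathrm{val}(f)$ by at most $2\xi$.*

**Proof.** Let $D=\mathrm{poly}(n)$ be a power of two with $D\ge(m+1)^2/\xi$. Partition $\mathbb F$ into $D$ equal sets, each of size at least $2^{n/2}$. These divide part $k$ into slices according to $p_1$. Different slices use disjoint sets of keys, pads and shares. Change the slices one at a time.

For one such step, condition on $f$ outside the current slice. The game uses $m+1$ examples, and two or more fall in the slice with probability at most $(m+1)^2/D^2$. Modify the game so that in this event the verifier sends empty messages and pays 0. This does not increase the value, and decreases it by at most that probability.

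The modified game is a one-example game. Its verifier uses coins to decide which example, if any, falls in the slice, and it generates all the others itself. By Lemma 3.3, the step decreases the expected value of the original game by at most $(m+1)^2/D^2+2^{-\Omega(n)}$. Summing over the $D$ steps gives at most $2\xi$. ■

### 3.4 From Random Tables to Small Circuits

**Proof of Theorem 3.1.** Put $\Gamma=(1-\delta)/2-\varepsilon-\delta>0$ and $\xi=\Gamma/(10n)$. We choose $s_1,\dots,s_n$ in order.

Once $s_1,\dots,s_k$ are chosen, let $E_k$ be the expectation of $\mathrm{val}(f)$ when parts $1,\dots,k$ follow Definition 2.4 and the remaining parts are independent noise. We will ensure that
$$E_k\ge E_{k-1}-4\xi.\tag{3}$$

Suppose $s_1,\dots,s_{k-1}$ are chosen. They determine $S_k$. For a table $T$, let $\Psi(T)$ be the expected value when the earlier parts are as chosen, part $k$ uses $T$ with secret $S_k$, and the later parts are noise. Lemma 3.7 gives
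$$\mathbb E_T\,\Psi(T)\ge E_{k-1}-2\xi$$
for uniform $T$. Since $0\le\Psi\le1$, at least a $\xi$ fraction of all tables satisfy $\Psi(T)\ge E_{k-1}-3\xi$.

Now $\Psi(T)$ is the maximal acceptance probability of an ordinary interactive proof on the explicit input $T$. Its verifier has $s_1,\dots,s_{k-1}$ hard-wired. It samples the keys and shares of the later parts and sends them to the prover. It then plays the game, generating the examples with private coins. This proof has at most $2r$ messages, and its verifier has size $2^{O(d)}$.

By Fact 1.3, some nondeterministic circuit of size $2^{O(d)}$ accepts every $T$ with $\Psi(T)\ge E_{k-1}-3\xi$ and rejects every $T$ with $\Psi(T)\le E_{k-1}-4\xi$. The size bound is uniform in $k$. This circuit accepts at least a $\xi$ fraction of all tables. By Conjecture 1.4, it accepts the table computed by some program, which we take as $s_k$. This proves (3).

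Summing (3) and applying Claim 3.2,
$$\mathrm{val}(h_s)=E_n\ge\frac{1-\delta}{2}-\frac{2\Gamma}{5}-o(1)>\varepsilon+\delta.$$
This contradicts the first statement of Claim 3.2. ■

**Remark 3.8.** For every fixed $r$ and all large $n$, the class of circuits of size $N^3$ contains $\mathcal H_r$. Under Conjecture 1.4, that class therefore has no $(1/6,1/6)$-protocol with a polynomial-size verifier and any constant number of messages.

**Remark 3.9.** If $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, then every $\mathcal H_r$ has a two-message protocol with a polynomial-size verifier. The verifier sends enough examples for uniform convergence. An unbounded prover returns an empirical risk minimizer and a certificate that no hypothesis does better. The conclusion of Theorem 3.1 for $r\ge2$ thus implies $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$.

## 4 Two Provers Can Verify Every Query Learner

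**Theorem 4.1.** *Let $\varepsilon,\delta\in(0,1/4)$. Let $A$ be an algorithm that, given query access to any target function, runs in time $t$ and outputs an $\varepsilon$-good circuit for $\mathcal H$ with probability at least $1-\delta$. Then $\mathcal H$ has a two-prover $(3\varepsilon,4\delta)$-protocol in which:*

- *The verifier exchanges two messages with the first prover, and then two with the second.*
- *The verifier uses $O(\log(1/\delta)/\varepsilon)$ examples in expectation.*
- *The verifier and both honest provers run in time $\mathrm{poly}(t,N,1/\varepsilon,1/\delta)$.*

*Conversely, every doubly-efficient protocol, with one or two provers, yields a polynomial-time learner with membership queries and the same accuracy and confidence.*

The queries of $A$ may be adaptive and arbitrarily distributed.

### 4.1 A Direct Product Lemma

We need a version of the direct product theorem that bounds description length. The point is that the family below does not depend on the distribution.

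**Lemma 4.2.** *Let $\mathcal X=\{0,1\}^N$, let $m$ be even, and let $G:\mathcal X^m\to\{0,1\}^m$. There is a family $\mathcal G$ of at most $2^B$ boolean functions, where $B=\mathrm{poly}(m,N,1/\delta)$, with the following property. Let $\mu$ be any distribution on $\mathcal X\times\{0,1\}$. If $G$ labels $m$ independent samples from $\mu$ all correctly with probability at least $\delta$, then some $g\in\mathcal G$ satisfies*
$$\mathbb P_{(x,y)\sim\mu}[g(x)\ne y]\le\frac{19\ln(1/\delta)}{m}.$$

**Proof.** Put $a=\ln(1/\delta)/m$. We may assume $a<1$. Symmetrize $G$ by randomly permuting its inputs and undoing the permutation on its outputs.

Let $F_i$ be the event that the first $i$ answers are correct. All these events have probability at least $\delta$, so some $i<m/2$ satisfies
$$\mathbb P[F_{i+1}\mid F_i]\ge\delta^{2/m}\ge1-2a.\tag{4}$$

Let $\omega(x)=\mathbb P[F_i\mid x_{i+1}=x]/\mathbb P[F_i]$. This is the density, relative to $\mu$, of sample $i+1$ given $F_i$.

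Conditioning on $F_i$ introduces relative entropy at most $\ln(1/\delta)$, in nats. The samples are originally independent, so the relative entropies of their marginals sum to at most this amount. By symmetry, the last $m-i$ marginals are equal. Therefore
$$\mathbb E_\mu[\omega\ln\omega-\omega+1]\le2a.$$
The integrand is nonnegative, and exceeds $0.15$ when $\omega<1/2$. Hence $\mathbb P_\mu[\omega<1/2]\le14a$.

A *trial* consists of $m-1$ labeled samples from $\mu$ and a permutation. Draw $J=\lceil(2/\delta)\ln(1/a)\rceil$ independent trials. To compute $g(x)$, insert $x$ at position $i+1$ of each trial and apply the permuted $G$. Take the first trial whose first $i$ answers are correct, and output its answer at position $i+1$. Output 0 if there is no such trial.

If $\omega(x)\ge1/2$, each trial qualifies with probability at least $\delta/2$. So none qualifies with probability at most $a$. A qualifying trial errs on $(x,y)$ with probability
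$$e(x,y)=\mathbb P[\neg F_{i+1}\mid F_i,\ (x_{i+1},y_{i+1})=(x,y)].$$
By (4), $\mathbb E_\mu[\omega e]\le2a$. These errors contribute at most $4a$ on the set where $\omega\ge1/2$.

The expected error of $g$ is thus at most $14a+a+4a=19a$, and some choice of trials achieves this bound. Let $\mathcal G$ contain the functions obtained from all possible choices of $i$, labeled points and permutations. Each has a description of $O(Jm(N+\log m))$ bits. ■

### 4.2 The Protocol

Pad $A$ so that it makes exactly $q\ge1$ queries. Put
$$\eta=\min\left\{\frac{\delta}{2q},\frac{\varepsilon}{2}\right\},\qquad\lambda=\frac{\eta}{\varepsilon}\le\frac12 .$$
Let $m$ be the least even integer that is at least $19\ln(1/\delta)/\eta$. Take $B$ from Lemma 4.2, and put $M=\lceil(B+\ln(1/\delta))/\delta^2\rceil$.

> **Protocol 3: Two-prover verification of $A$**
>
> 1. Send $M$ independent random tapes for $A$ to the first prover. It returns $q$ claimed answers for each tape. Reconstruct the $M$ runs.
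> 2. Form $m$ independent labeled points. With probability $\lambda$, a point is a fresh example. Otherwise it is a uniform query of a uniform run, labeled by its claimed answer.
> 3. Send the points, without labels, to the second prover. Reject unless it returns all $m$ labels correctly.
> 4. Output the circuit produced by a uniformly chosen run.

**Proof of Theorem 4.1.** The running times are polynomial, and the expected number of examples is $\lambda m=O(\log(1/\delta)/\varepsilon)$.

- **Completeness.** Honest provers answer according to $f$ and are never rejected. The chosen run is a genuine execution of $A$ on $f$.

- **Soundness.** By averaging, we may assume that both provers are deterministic. The second prover is then a function $G$. Let $\mathcal G$ be its family from Lemma 4.2. This family is fixed before the tapes are drawn.

  Call a tape *$g$-good* if $A$, with that tape and oracle $g$, outputs a circuit that is $\varepsilon$-good for the target $g$. By Hoeffding's inequality, except with probability $2^Be^{-2\delta^2M}\le\delta$, every $g\in\mathcal G$ has at least a $1-2\delta$ fraction of $g$-good tapes.

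  Fix such tapes. They determine the first prover's reply, and hence the distribution $\mu$ of a labeled point in Step 2. If Step 3 is passed with probability below $\delta$, a bad output has probability below $\delta$. Otherwise, some $g\in\mathcal G$ has error at most $\eta$ under $\mu$.

  This $g$ differs from $f$ on at most an $\eta/\lambda=\varepsilon$ fraction of the domain. It also contradicts at most a $2\eta\le\delta/q$ fraction of the claimed answers. So at least a $1-\delta$ fraction of the runs agree with $g$ on every answer, and these runs are genuine executions of $A$ on $g$.

  At least a $1-3\delta$ fraction of the runs therefore output a circuit $h$ with
  $$L_f(h)\le L_g(h)+\varepsilon\le L_g(\mathcal H)+2\varepsilon\le L_f(\mathcal H)+3\varepsilon.$$
  The total probability of a bad output is at most $4\delta$.

For the converse, a learner simulates the verifier and the honest provers. It generates the verifier's examples by querying uniform points. ■

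## 5 Directions for Future Work

Theorem 3.1 allows unbounded honest provers, which is why it needs an assumption about nondeterminism. For doubly-efficient protocols, one-way functions might suffice. The obstacle in our proof is Lemma 3.7, where each slice builds on the cheating prover of the previous slice, and the resulting prover is inefficient.

It would be valuable to find a familiar class that has a doubly-efficient protocol but requires more than two messages. One could also seek to remove the restriction $\varepsilon\ge2/n$, and to extend the hierarchy to a growing number of rounds.

Protocol 3 must hear from the first prover before addressing the second. We do not know whether the two can be questioned simultaneously when the learner is adaptive.

## References

Babai, L., & Moran, S. (1988). Arthur–Merlin games: A randomized proof system, and a hierarchy of complexity classes. *JCSS*, 36(2).

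Bun, M., Desai, R., & Ferreira Pinto Jr., R. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.

Canetti, R., & Karchmer, A. (2021). Covert learning: How to learn with an untrusted intermediary. *TCC*.

Chen, L., Kalai, Y. T., & Xi, Z. (2026). How to avoid debate: Scalable AI safety via doubly-efficient interactive proofs. arXiv:2607.03561.

Chiesa, A., & Gur, T. (2018). Proofs of proximity for distribution testing. *ITCS*.

Feige, U., & Kilian, J. (2000). Two-prover protocols: Low error at affordable rates. *SIAM J. Comput.*, 30(1).

Feldman, V. (2009). On the power of membership queries in agnostic learning. *JMLR*, 10.

Fortnow, L., Rompel, J., & Sipser, M. (1994). On the power of multi-prover interactive protocols. *Theor. Comput. Sci.*, 134(2).

Goldberg, G., & Rothblum, G. N. (2022). Sample-based proofs of proximity. *ITCS*.

Goldreich, O. (2001). *Foundations of cryptography: Basic tools*. Cambridge University Press.

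Goldreich, O., & Levin, L. A. (1989). A hard-core predicate for all one-way functions. *STOC*.

Goldreich, O., Nisan, N., & Wigderson, A. (1995). On Yao's XOR-lemma. ECCC TR95-050.

Goldwasser, S., Rothblum, G. N., Shafer, J., & Yehudayoff, A. (2020). Interactive proofs for verifying machine learning. ECCC TR20-058.

Goldwasser, S., & Sipser, M. (1986). Private coins versus public coins in interactive proof systems. *STOC*.

Gur, T., Jahanara, M. M., Khodabandeh, M. M., Rajgopal, N., Salamatian, B., & Shinkar, I. (2024). On the power of interactive proofs for learning. *STOC*. arXiv:2404.08158.

Gur, T., & Rothblum, R. D. (2017). A hierarchy theorem for interactive proofs of proximity. *ITCS*.

Impagliazzo, R., & Rudich, S. (1989). Limits on the provable consequences of one-way permutations. *STOC*.

Mutreja, S., & Shafer, J. (2023). PAC verification of statistical algorithms. *COLT*. arXiv:2211.17096.

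Nisan, N., & Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*, 22(1).

Rudich, S. (1997). Super-bits, demi-bits, and NP/qpoly-natural proofs. *RANDOM*.

Shamir, A. (1979). How to share a secret. *Commun. ACM*, 22(11).

Unruh, D. (2007). Random oracles and auxiliary input. *CRYPTO*.
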